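\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\vol}{\operatorname{vol}}

\title{Learning-to-learn piecewise-Lipschitz functions:\\
a short proof of the task-averaged regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Balcan, Khodak, Sharma, and Talwalkar, which bounds the task-averaged regret of meta-learning the exponential forecaster on dispersed piecewise-Lipschitz losses.
Their algorithm, both of its step-size rules, and its parameter settings are unchanged.
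We analyze the initialization by calculus in one variable, and the step-size by completing a square and reusing the within-task bound.
No regret theorem is quoted.
The same argument shows that retuning the algorithm improves the leading rate in the number of tasks from $T^{-1/4}$ to $T^{-1/3}$.
\end{abstract}

\section{Introduction}

A learner facing many related tasks should be able to use the early ones to start the later ones from a better place.
Much of the theory of such {\em initialization-based meta-learning} assumes convex losses, whereas the losses that arise when tuning combinatorial algorithms are only piecewise-Lipschitz.
Balcan, Khodak, Sharma, and Talwalkar \cite{bkst} handled this case by meta-learning the initial distribution and the step-size of the exponential forecaster.
Their main result \cite[Theorem~3.3]{bkst} bounds the average regret over $T$ tasks of $m$ rounds by $(2V+o_T(1))\sqrt m$ plus a dispersion term, with an explicit rate in $T$.
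Here $V$ is small when the optima of the tasks are close together.

Their proof reduces the theorem to two online convex optimization problems and applies general theory to each.
For the initialization it introduces a ``prescient'' algorithm on a discretization not yet known, proves this equivalent to the real algorithm, and combines a Lipschitz estimate and the strong convexity of entropy with the regret theorem for follow-the-regularized-leader (FTRL).
For the step-size there are two rules, exponentially weighted online optimization (EWOO) and follow-the-leader (FTL).
Both guarantees are imported from \cite{aruba}, and the first rests in turn on the theory of exp-concave losses \cite{hak}.
Two observations let us do without these general results.

{\bf The initialization update can be studied in one variable.}
The cost of an initialization on a task depends only on the mass $x$ that it gives to one ball.
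If we parameterize the segment between consecutive initializations by $x$, the FTRL objective has second derivative at least $1/x$.
Integrating $1/x$ produces exactly the change in logarithmic cost that we must bound, so we need neither a norm nor a Lipschitz constant.

{\bf The step-size needs no theory of its own.}
EWOO plays the mean of an exponential forecaster on an interval.
The inequality that we need within each task therefore applies to it too, and is accurate enough for the theorem without exp-concavity.
For FTL, completing a square makes the total cost telescope.

\subsection{Related work}

The model, the algorithm, and the theorem are from \cite{bkst}, whose results we cite by their arXiv numbering.
Dispersion and its use in analyzing the exponential forecaster are due to \cite{bdv}, and the strategy of learning on regret upper bounds is due to \cite{aruba}.
We keep two steps of \cite{bkst}: mixing the comparator with the uniform distribution, and averaging a density over cells, which is the idea behind their equivalence lemma.
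The closest later work is by Guan and Xiong \cite{gx}, who report a rate of $T^{-1/2+a}$ for any $a\in(0,1/2)$ for a modified algorithm.
Our subject is the original algorithm, for which we know of no proof other than that of \cite{bkst}, and we do not claim the best rate.

Learning the initialization is a form of online portfolio selection, where the analysis of entropic regularization with uniform mixing originally gave regret $T^{3/4}$ \cite{hssw}.
Tsai, Cheng, and Li \cite{tcl} improved this to $T^{2/3}$ using self-concordance and smoothness relative to the entropy.
Our Lemma~\ref{lem:step} is an elementary counterpart of their stability lemma, for FTRL on losses that are not linearized.
We also use three classical devices, each proved where needed: the small-loss bound for exponential weights \cite{fs,cbl}, be-the-leader telescoping \cite{kv}, and shrinking the domain toward the comparator \cite{bk,hak}.

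\section{Preliminaries and a bound for the exponential forecaster}

This section recalls the setting of \cite{bkst} and states the inequality that we will use both within and across tasks.

\subsection{Meta-learning setup}

Each task $t\in[T]$ consists of $m$ measurable losses $\ell_{t,i}:C\to[0,1]$ on a compact set $C\subset\R^d$.
In round $i$ the learner samples a point from a distribution $\pi_{t,i}$ and then sees $\ell_{t,i}$.
After the task it is given a minimizer $\rho_t^\ast$ of $\sum_i\ell_{t,i}$.
The {\bf within-task regret} and {\bf task-averaged regret} are
\[
\mathbf R_t=\sum_{i=1}^m\big(\E_{\pi_{t,i}}\ell_{t,i}-\ell_{t,i}(\rho_t^\ast)\big),
\qquad
\bar{\mathbf R}=\frac1T\sum_{t=1}^T\mathbf R_t .
\]
The losses may be random; our bounds hold for every realization of them.

As is implicit in \cite{bkst}, volumes and integrals are normalized so that $\vol(C)=1$.
For a probability density $w$ we write $w(A)=\int_Aw$.
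Fix $\beta>0$ and let $C_t$ be the set of points of $C$ within distance $m^{-\beta}$ of $\rho_t^\ast$, assumed as in \cite{bkst} to have positive volume.
The {\bf negative log-overlap} is the convex function
\[
f_t(w)=-\log w(C_t).
\]
We may assume $\vol(C_t)\le1/2$ for all $t$.
Otherwise $m^\beta$ is bounded by a constant depending only on $C$, and the trivial bound $\bar{\mathbf R}\le m=O(m^{1-\beta})$ is already of the order of the dispersion term $g(m)$ below.

\subsection{Learning dispersed functions}

\begin{Def}[\cite{bdv}]
Let $k_t(r)$ be the maximum, over $\rho,\rho'\in C$ with $\|\rho-\rho'\|_2\le r$, of the number of $i\in[m]$ for which $\ell_{t,i}(\rho)-\ell_{t,i}(\rho')>L\|\rho-\rho'\|_2$.
Task $t$ is {\bf $\beta$-dispersed} with Lipschitz constant $L$ if $\E\,k_t(r)=\tilde O(rm)$ for all $r\ge m^{-\beta}$.
\end{Def}

Set $g_t=Lm^{1-\beta}+k_t(m^{-\beta})$ and $g=\frac1T\sum_tg_t$.
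For dispersed tasks the expectation of $g$ is the term $g(m)=\tilde O((L+1)m^{1-\beta})$ of \cite{bkst}.

Given losses $\ell_1,\dots,\ell_n$, the {\bf exponential forecaster} with initial distribution $\pi$ and step-size $\lambda>0$ uses in round $i$ the distribution $\pi_i\propto\exp(-\lambda\sum_{j<i}\ell_j)\,\pi$.

\begin{Lem}\label{lem:ef}
If the losses take values in $[0,H]$ and $\sum_i\ell_i\le S$ on a set $A$ with $\pi(A)>0$, then
\[
\frac1{1+\lambda H}\sum_{i=1}^n\E_{\pi_i}\ell_i\le S+\frac1\lambda\log\frac1{\pi(A)} .
\]
In particular, running the forecaster on task $t$ from the density $w$ with step-size $v/\sqrt m$ gives
\begin{equation}\label{eq:task}
\mathbf R_t\le\big(v+f_t(w)/v\big)\sqrt m+g_t .
\end{equation}
\end{Lem}

The proof is the usual potential argument.
It appears in Appendix~\ref{app}, together with the other proofs not given in the text.

\subsection{Task-similarity}

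The {\bf task-similarity} $V\ge0$ is defined by $V^2=\min_w\frac1T\sum_tf_t(w)$, the minimum being over probability densities.
Let $\D_t$ be the partition of $C$ generated by $C_1,\dots,C_t$, ignoring null cells.
Only the masses of the cells of $\D_T$ affect the minimum, so it is attained by a density $w^\ast$ that is constant on each of them.
The theorem involves three more quantities:
\[
B^2=\int_Cw^\ast\log w^\ast,\qquad
G^2=\frac1T\sum_{t=1}^T\frac1{\vol(C_t)^2},\qquad
D^2\ge\frac1T\sum_{t=1}^T\log\frac1{\vol(C_t)} .
\]
Thus $B^2$ is the KL-divergence of $w^\ast$ from the uniform distribution.
We have $G\ge2$ and $D^2\ge\log2$, and taking $w\equiv1$ shows $V\le D$.
As in \cite{bkst}, where $D^2=O(\beta d\log m)$, we count $D$ as a logarithmic factor.
From now on $\tilde O$ hides polynomials in $D$, $\log T$, $\log G$, and $\log(1/\gamma)$, where $\gamma$ is a parameter of the algorithm below.

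\section{A direct analysis of meta-learning the initialization and step-size}

Algorithm~\ref{alg} restates \cite[Algorithm~3]{bkst} in terms of densities.
It uses the convex set $K$ of probability densities $w\ge\gamma$ and the notation
\[
J_t(w)=\int_Cw\log w+\eta\sum_{s\le t}f_s(w),\qquad
h_t(v)=v+\frac{\varepsilon^2+f_t(w_t)}v,\qquad
u_t=\sqrt{\varepsilon^2+\frac1t\sum_{s\le t}f_s(w_s)} .
\]
By \eqref{eq:task} its regret on task $t$ is at most $h_t(v_t)\sqrt m+g_t$.
We will show that $u_T$ is not much larger than $V$, and then that the average of $h_t(v_t)$ is not much larger than $2u_T$.

\begin{algorithm}[ht]
\caption{The meta-learning procedure of \cite{bkst}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\eta>0$, $\gamma\in(0,1]$, $\varepsilon\in(0,1]$, and $D$.
\STATE Set $U=\sqrt{D^2+\varepsilon^2-\log\gamma}$, $\alpha=\frac2D\min\{\varepsilon^2/D^2,1\}$, $w_1\equiv1$, and $v_1=(\varepsilon+U)/2$.
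\FOR{$t=1,\dots,T$}
\STATE Run the exponential forecaster on task $t$ from $w_t$ with step-size $v_t/\sqrt m$, and observe $C_t$.
\STATE Let $w_{t+1}$ minimize $J_t$ among the members of $K$ that are constant on the cells of $\D_t$.
\STATE {\bf EWOO rule:} let $v_{t+1}$ be the mean of the density on $[\varepsilon,U]$ proportional to $\exp(-\alpha\sum_{s\le t}h_s)$.
\STATE {\bf FTL rule:} alternatively, let $v_{t+1}=u_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Meta-learning the initialization}

For every $t\ge0$, the density $w_{t+1}$ minimizes $J_t$ over {\em all} of $K$.
Indeed, replacing any $w\in K$ by its averages on the cells of $\D_t$ keeps it in $K$, preserves $f_1(w),\dots,f_t(w)$, and by Jensen's inequality does not increase $\int w\log w$.
We can therefore compare consecutive initializations along the segment that joins them.

\begin{Lem}\label{lem:step}
For every $t\in[T]$ we have $f_t(w_t)-f_t(w_{t+1})\le\eta/w_{t+1}(C_t)$.
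\end{Lem}

\begin{proof}
Let $p=w_t(C_t)$ and $q=w_{t+1}(C_t)$.
The claim is $\log(q/p)\le\eta/q$, so assume $q>p$.
Put $\delta=(w_{t+1}-w_t)/(q-p)$.
For $x\in[p,q]$ the step function $w^x=w_t+(x-p)\delta$ lies in $K$ and has $w^x(C_t)=x$.
Let $\varphi(x)=J_{t-1}(w^x)$, which is smooth because $w^x\ge\gamma$.
By convexity of the $f_s$ and Cauchy--Schwarz,
\[
\varphi''(x)\ge\int_C\frac{\delta^2}{w^x}\ge\frac{(\int_{C_t}\delta)^2}{\int_{C_t}w^x}=\frac1x .
\]
On $[p,q]$ the function $\varphi$ is minimized at $p$, and $\varphi(x)-\eta\log x=J_t(w^x)$ is minimized at $q$.
Hence $\varphi'(p)\ge0$ and $\varphi'(q)\le\eta/q$, and integrating gives $\log(q/p)\le\varphi'(q)-\varphi'(p)\le\eta/q$.
\end{proof}

\begin{Thm}\label{thm:init}
The initializations of Algorithm~\ref{alg} satisfy
\[
\frac1T\sum_{t=1}^Tf_t(w_t)\le V^2+\frac{B^2}{\eta T}+\frac{\eta G}\gamma+\gamma D^2 .
\]
\end{Thm}

\begin{proof}
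Since $w_t$ minimizes $J_{t-1}$, we have $\eta f_t(w_{t+1})\le J_t(w_{t+1})-J_{t-1}(w_t)$.
Summing, and using $J_0(w_1)=0$ and the convexity of $J_T$,
\[
\eta\sum_{t=1}^Tf_t(w_{t+1})\le J_T(w_{T+1})\le J_T\big((1-\gamma)w^\ast+\gamma\big)\le B^2+\eta T(V^2+\gamma D^2).
\]
By Lemma~\ref{lem:step}, $\sum_tf_t(w_t)$ exceeds $\sum_tf_t(w_{t+1})$ by at most $\sum_t\eta/(\gamma\vol(C_t))\le\eta TG/\gamma$.
\end{proof}

The Lipschitz-based bound of \cite[Theorem~3.2]{bkst} has $\eta G^2/\gamma^2$ where we have $\eta G/\gamma$, so the direct argument is also sharper in this term.

\subsection{Meta-learning the step-size}

Both rules are analyzed through the completed square
\begin{equation}\label{eq:square}
\sum_{s\le t}h_s(v)=t\Big(v+\frac{u_t^2}v\Big)=2tu_t+\frac{t(v-u_t)^2}v .
\end{equation}
For FTL we subtract two consecutive instances of this identity.
For EWOO we apply Lemma~\ref{lem:ef} with $A$ a short interval containing $u_T$.

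\begin{Lem}\label{lem:size}
The step-sizes of Algorithm~\ref{alg} satisfy $\frac1T\sum_th_t(v_t)\le2u_T+\Delta$, where $\Delta=\tilde O\big(\varepsilon+\frac1{\varepsilon^2T}\big)$ for EWOO and $\Delta=\tilde O\big(\frac1{\varepsilon^3T}\big)$ for FTL.
\end{Lem}

The term $\varepsilon$ is what we pay for ignoring exp-concavity.
It does not affect the main theorem, where $\varepsilon=T^{-1/4}$ and the initialization already contributes an error of that order.

\subsection{Combining the two bounds}

Substituting Theorem~\ref{thm:init} into Lemma~\ref{lem:size} now gives the main result.

\begin{Thm}[{\cite[Theorem~3.3]{bkst}}]\label{thm:main}
Run Algorithm~\ref{alg} with $\gamma^2=BG/\sqrt T$, $\eta^2=B^2\gamma^2/(TG^2)$, and $\varepsilon=T^{-1/4}$ for EWOO or $\varepsilon=T^{-1/5}$ for FTL.
Then
\begin{equation}\label{eq:main}
\bar{\mathbf R}\le\tilde O\left(\min\left\{\frac{\sqrt{BG}}{V\sqrt[4]T},\frac{\sqrt[4]{BG}}{\sqrt[8]T}\right\}+2V\right)\sqrt m+g .
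\end{equation}
More precisely, with $\kappa=\sqrt{\max\{BG,1\}}/\sqrt[4]T$,
\begin{equation}\label{eq:sharp}
\bar{\mathbf R}\le\Big(2V+\tilde O\big(\min\{\kappa/V,\sqrt\kappa\}\big)\Big)\sqrt m+g .
\end{equation}
If the tasks are $\beta$-dispersed then $\E\,g=g(m)=\tilde O((L+1)m^{1-\beta})$.
\end{Thm}

As in \cite{bkst}, the value of $\gamma$ must be an admissible input to the algorithm, and a ratio with $V=0$ in the denominator is read as $+\infty$.
Since Theorem~\ref{thm:init} is sharper than these settings require, a different tuning gives a better rate.

\begin{Cor}\label{cor}
Run Algorithm~\ref{alg} with $\gamma^3=B^2G/T$, $\eta=\gamma^2/G$, and $\varepsilon=T^{-1/3}$ for EWOO or $\varepsilon=T^{-1/5}$ for FTL.
Then \eqref{eq:sharp} holds with $\kappa=(\max\{B^2G,1\}/T)^{1/3}$.
\end{Cor}

\section{Conclusion}

We derived the task-averaged regret bound of \cite{bkst} from one inequality for exponential weights, one second-derivative estimate, and a completed square.
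Because the algorithm and the guarantee are the same, the applications in \cite{bkst} to algorithm configuration and robust learning can use this proof without change.
The tuning of $\eta$ and $\gamma$ still depends on $B$ and $G$, a limitation that our argument does not remove.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:ef}}

\begin{proof}
For $y\in[0,\lambda H]$ we have $e^{-y}\le\frac1{1+y}\le1-\frac y{1+\lambda H}$.
The normalizing constants of the $\pi_i$ telescope, so
\[
\pi(A)e^{-\lambda S}\le\E_\pi e^{-\lambda\sum_i\ell_i}
=\prod_{i=1}^n\E_{\pi_i}e^{-\lambda\ell_i}
\le\exp\Big(-\frac\lambda{1+\lambda H}\sum_{i=1}^n\E_{\pi_i}\ell_i\Big).
\]
Taking logarithms proves the first claim.
For \eqref{eq:task} take $H=1$, $A=C_t$, and $S=\sum_i\ell_{t,i}(\rho_t^\ast)+g_t$.
This $S$ is valid because moving from $\rho_t^\ast$ to a point of $C_t$ raises each loss by at most $Lm^{-\beta}$, except for at most $k_t(m^{-\beta})$ losses that rise by at most $1$.
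The learner's total loss is at most $m$, so removing the factor $\frac1{1+\lambda}$ costs at most $\lambda m=v\sqrt m$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}

\begin{proof}
Since $w_t\ge\gamma$ we have $0\le f_t(w_t)\le\log\frac1{\gamma\vol(C_t)}$.
Averaging over $t$ gives $u_T\in[\varepsilon,U]$.
As $1/\vol(C_t)\le G\sqrt T$, we also get $f_t(w_t)\le M:=\log(G\sqrt T/\gamma)$.
Both $U$ and $M$ are $\tilde O(1)$, and on $[\varepsilon,U]$ we have $0\le h_t\le H:=U+\varepsilon+M/\varepsilon=\tilde O(1/\varepsilon)$.

{\it EWOO.}
Here $v_t$ is the mean of the $t$-th distribution $\pi_t$ of the exponential forecaster with losses $h_1,\dots,h_T$, step-size $\alpha$, and initial distribution $\pi$ uniform on $[\varepsilon,U]$.
By convexity, $h_t(v_t)\le\E_{\pi_t}h_t$.
The interval $A=(1-\frac1T)u_T+\frac1T[\varepsilon,U]$ has $\pi(A)=1/T$, and on it $\sum_th_t\le2Tu_T+H$ by convexity and \eqref{eq:square}.
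Lemma~\ref{lem:ef} gives
\[
\frac1T\sum_{t=1}^Th_t(v_t)\le(1+\alpha H)\Big(2u_T+\frac HT+\frac{\log T}{\alpha T}\Big).
\]
The claim follows because $\alpha H=\tilde O(\varepsilon)$, $1/\alpha=\tilde O(1/\varepsilon^2)$, and $u_T\le U$.

{\it FTL.}
For $t\ge2$, evaluate \eqref{eq:square} at $v=v_t=u_{t-1}$ for the indices $t$ and $t-1$ and subtract:
\[
h_t(v_t)=2tu_t-2(t-1)u_{t-1}+\frac{t(u_t-u_{t-1})^2}{u_{t-1}} .
\]
A running mean of numbers in $[0,M]$ moves by at most $M/t$ at step $t$, so $|u_t^2-u_{t-1}^2|\le M/t$.
Since $u_t,u_{t-1}\ge\varepsilon$, the last term is at most $M^2/(4\varepsilon^3t)$.
Summing and adding $h_1(v_1)\le H$ gives
\[
\sum_{t=1}^Th_t(v_t)\le2Tu_T+H+\frac{M^2\log T}{4\varepsilon^3}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Note that $\kappa=\max\{\gamma,T^{-1/4}\}\le1$.
The parameter settings give
\begin{equation}\label{eq:tuning}
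\frac{B^2}{\eta T}=\gamma,\qquad\frac{\eta G}\gamma\le\gamma,\qquad\varepsilon^2\le\kappa,\qquad\Delta=\tilde O(\kappa),
\end{equation}
the second because $\eta G/\gamma=\gamma^2/G$.
Theorem~\ref{thm:init} then yields $u_T^2\le V^2+(3+D^2)\kappa$, and so by \eqref{eq:task} and Lemma~\ref{lem:size},
\[
\bar{\mathbf R}\le\Big(2\sqrt{V^2+(3+D^2)\kappa}+\tilde O(\kappa)\Big)\sqrt m+g .
\]
Now \eqref{eq:sharp} follows from $\sqrt{V^2+y}\le V+\min\{y/V,\sqrt y\}$ and $\kappa\le\min\{D\kappa/V,\sqrt\kappa\}$.

If $BG\ge1$ then \eqref{eq:main} is immediate from \eqref{eq:sharp}.
If $BG<1$ then $B<1/2$, and Pinsker's inequality $w^\ast(C_t)\le\vol(C_t)+\sqrt{B^2/2}$ gives $w^\ast(C_t)<0.9$ for every $t$.
Then $V^2>1/10$, so the right side of \eqref{eq:sharp} is $\tilde O(V)\sqrt m+g$ and \eqref{eq:main} holds again.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
These settings satisfy \eqref{eq:tuning} with $\kappa=\max\{\gamma,T^{-1/3}\}\le1$, and the proof of \eqref{eq:sharp} used nothing else about the parameters.
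\end{proof}

\end{document}
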